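# Oracle and Adaptive Rules for Marginal False Discovery Rate Control: A Short Proof Without Threshold Convergence

Claude

*Autonomous unpublished manuscript*

Sun and Cai (2007) showed that thresholding the local false discovery rate (Lfdr) is optimal under a marginal false discovery rate constraint, and that a step-up rule based on estimated Lfdr values asymptotically matches this oracle. We give a short proof of both results. We assume the independent two-group model, a continuous Lfdr distribution, and a level at which the oracle rejects some but not all hypotheses. The step-up result also needs a consistent estimate of the nonnull proportion and density estimates that are consistent at the observed points. The proof compares the size of the step-up rejection set with that of a slightly shrunken oracle set, and then applies the Neyman–Pearson inequality. It uses neither convergence of the data-driven threshold nor a monotone likelihood ratio condition. The original proof also relies on consistency at the observed points. We show when their norm condition implies this property, and give an example in which the theorem fails if only the mean integrated squared errors are assumed to vanish.

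KEY WORDS: Adaptive procedure; Compound decision rule; Local false discovery rate; Marginal false discovery rate; Neyman–Pearson lemma.

## 1. INTRODUCTION

When many hypotheses are tested at once, one wants to miss few signals while keeping the share of false rejections small. Let $R$ and $S$ count the rejections and acceptances, $N_{10}$ the rejected nulls, and $N_{01}$ the accepted nonnulls. The marginal false discovery and nondiscovery rates are
$$\mathrm{mFDR}=E(N_{10})/E(R),\qquad \mathrm{mFNR}=E(N_{01})/E(S).$$
Sun and Cai (2007), designated SC hereinafter, minimized the mFNR subject to $\mathrm{mFDR}\le\alpha$. Their oracle thresholds the Lfdr of Efron, Tibshirani, Storey, and Tusher (2001). Their main result (SC, thms. 4 and 5) is that an adaptive procedure, which thresholds running averages of the ranked Lfdr estimates, has the error rates of the oracle in the limit.

SC prove this by showing that an estimated mFDR curve converges, enclosing it between two continuous curves, and inverting these to show that the random threshold converges. The later proofs that we know of also track the estimated curve or its threshold (e.g., Basu, Cai, Das, and Sun 2018; Fu, Gang, James, and Sun 2022; Abraham, Castillo, and Gassiat 2022). Marandon, Rebafka, Roquain, and Sokolovska (2022) treated a clustering analog by empirical process methods.

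In this article we count rejections and never locate the threshold. The adaptive procedure rejects a *largest* set whose estimated Lfdr values average at most $\alpha$. If the oracle's rejection set is shrunk slightly, its true Lfdr values average strictly less than $\alpha$, and with high probability so do the estimates. Hence the adaptive procedure rejects almost as many hypotheses as the oracle. The Neyman–Pearson inequality then determines both limiting error rates. Table 1 shows what is saved.

*Table 1. The original proof and the present one*

| Task | SC | This article |
|---|---|---|
| Consistency of the Lfdr estimates | Lemmas A.1 and A.2 | Slutsky's theorem and Proposition 1 |
| Convergence of the estimated mFDR curve | Lemmas A.3 and A.4 | Not needed; one law of large numbers for iid terms |
| Convergence of the threshold | Lemma A.5 | Not needed |
| Monotone likelihood ratio | Assumed | Not needed |

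We work in SC's independent two-group model with a continuous Lfdr distribution, and make explicit two things that their statement leaves open.

First, their proof divides by the oracle's rejection and acceptance probabilities, so we require both to be positive. Remark 3 covers the remaining levels.

Second, they assume $E\|\hat f-f\|^2\to0$ without naming the norm, and use this to bound the error at the observed points. We prove the theorem whenever that error vanishes in probability. This covers the supremum norm and the empirical norm, and the $L^2$ norm for estimates that are stable under replacement of one observation. For the $L^2$ norm and arbitrary estimates, the printed statement is false (Example 1).

Section 2 expresses both error rates through two linear quantities. Sections 3 and 4 treat the oracle and adaptive procedures, and Section 5 discusses the scope of the argument. All results are proved in the Appendix or where they are stated, and no lemma of SC is used.

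## 2. COMPOUND DECISION PROBLEM

Let $(\theta_i,Z_i)$, $i=1,\ldots,m$, be iid, where $\theta_i$ is Bernoulli$(p)$ and $Z_i$ has density $f_{\theta_i}$ given $\theta_i$. The $i$th null hypothesis is $\theta_i=0$. Write $f=(1-p)f_0+pf_1$ and $\mathbf Z=(Z_1,\ldots,Z_m)$. The Lfdr statistics
$$T_i=(1-p)f_0(Z_i)/f(Z_i)=\Pr(\theta_i=0\mid\mathbf Z)$$
are iid on $[0,1]$ with mean $1-p$. Let $G$ be their cdf.

A decision rule $\boldsymbol\delta\in\{0,1\}^m$ rejects hypothesis $i$ when $\delta_i=1$. It may depend on all of $\mathbf Z$ and on independent auxiliary randomness. Fix $\alpha\in(0,1)$, and define the *rejection rate* and the *excess* of $\boldsymbol\delta$ by
$$r(\boldsymbol\delta)=\frac1mE\sum_i\delta_i,\qquad e(\boldsymbol\delta)=\frac1mE\sum_i(T_i-\alpha)\delta_i .$$
Conditioning on $\mathbf Z$ and the auxiliary randomness gives $E(N_{10})=E\sum_iT_i\delta_i$ and $E(N_{01})=E\sum_i(1-T_i)(1-\delta_i)$. With $c=1-p-\alpha$, it follows that
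$$\mathrm{mFDR}=\alpha+\frac{e}{r},\qquad \mathrm{mFNR}=1-\alpha-\frac{c-e}{1-r}. \tag{1}$$
Thus $(r,e)$ determines both error rates. We read the constraint $\mathrm{mFDR}\le\alpha$ as $e\le0$, which also admits the rule that never rejects.

## 3. THE ORACLE PROCEDURE FOR mFDR CONTROL

### 3.1 The Oracle Procedure and Its Optimality

The rule that rejects when $T_i<t$ has excess
$$H(t)=E\{(T_1-\alpha)I(T_1<t)\}.$$
SC's oracle procedure $\boldsymbol\delta^*$ and its rejection rate are therefore given by
$$\lambda=\sup\{t\in(0,1):H(t)\le0\},\qquad \delta_i^*=I(T_i<\lambda),\qquad r^*=\Pr(T_1<\lambda).$$
We use the following condition.

**(A)** $G$ is continuous, $G(\alpha)>0$, and $\alpha<1-p$.

SC assume that $T_1$ has a density, which implies continuity of $G$. Given continuity, the two inequalities are equivalent to $0<r^*<1$, by Lemma 1 and Remark 3.

**Lemma 1.** Assume (A). Then $\alpha<\lambda<1$, $H(\lambda)=0$, and $0<r^*<1$. Moreover, $H(t)<0$ whenever $0<G(t)<r^*$, and every decision rule satisfies
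$$(\lambda-\alpha)\{r(\boldsymbol\delta)-r^*\}\le e(\boldsymbol\delta). \tag{2}$$

**Theorem 1 (Optimality of the oracle procedure).** Assume (A). Then $\mathrm{mFDR}(\boldsymbol\delta^*)=\alpha$, and $\mathrm{mFNR}(\boldsymbol\delta)\ge\mathrm{mFNR}(\boldsymbol\delta^*)$ for every decision rule with $\mathrm{mFDR}(\boldsymbol\delta)\le\alpha$.

*Remark 1.* SC state this result through weighted classification. If a false positive costs $w>0$ and a false negative costs 1, then the average risk is
$$p-\frac{1+w}{m}E\sum_i(t-T_i)\delta_i,\qquad t=\frac1{1+w}.$$
Termwise minimization gives the rule $I(T_i<t)$, so $\boldsymbol\delta^*$ is the Bayes classifier for $w=(1-\lambda)/\lambda$. By Lemma 1 and the definition of $\lambda$, a Bayes classifier has mFDR exactly $\alpha$ if and only if $G(t)=r^*$. All such weights give the same rule almost surely, and the weight is unique when $G$ is strictly increasing around $\lambda$.

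### 3.2 Connection to Earlier Work on the Oracle

Inequality (2) is the classical argument of Neyman and Pearson (1933). Optimality of Lfdr thresholding among all rules is known in several forms (Xie, Cai, Maris, and Li 2011; He, Sarkar, and Zhao 2015; Basu et al. 2018; Heller and Rosset 2021; Nie and Wu 2023), and we claim no novelty for Theorem 1. We keep the term $e(\boldsymbol\delta)$ in (2) so that it also applies to the adaptive procedure, which meets the constraint only approximately.

## 4. THE ADAPTIVE PROCEDURE FOR mFDR CONTROL

### 4.1 Validity and Attainment

Let $\hat p\in[0,1]$, $\hat f_0\ge0$, and $\hat f\ge0$ be estimates, which may be computed from $\mathbf Z$ itself. Put
$$\hat T_i=\min\{1,\ (1-\hat p)\hat f_0(Z_i)/\hat f(Z_i)\},$$
with $\hat T_i=1$ if $\hat f(Z_i)=0$. Rank these values as $\hat T_{(1)}\le\cdots\le\hat T_{(m)}$, breaking ties by index. SC's adaptive procedure $\hat{\boldsymbol\delta}$ rejects the first $k$ hypotheses in the ranking, where
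$$k=\max\Big\{0\le j\le m:\ \sum_{l\le j}(\hat T_{(l)}-\alpha)\le0\Big\}.$$
We use only two properties of this procedure:
$$\sum_i(\hat T_i-\alpha)\hat\delta_i\le0, \tag{3}$$
$$\sum_{i\in B}(\hat T_i-\alpha)\le0\ \Longrightarrow\ |B|\le k\qquad\text{for every }B\subset\{1,\ldots,m\}. \tag{4}$$
The first is immediate. The second holds because the $|B|$ smallest estimates have a sum no larger than the sum over $B$.

Let $J$ be uniform on $\{1,\ldots,m\}$ and independent of everything else. Consistency at the observed points means the following.

**(C)** As $m\to\infty$, each of $\hat p-p$, $\ \hat f_0(Z_J)-f_0(Z_J)$, and $\hat f(Z_J)-f(Z_J)$ tends to 0 in probability.

**Theorem 2 (Asymptotic validity and attainment).** Assume (A) and (C). Then, as $m\to\infty$,
$$\mathrm{mFDR}(\hat{\boldsymbol\delta})\to\alpha\qquad\text{and}\qquad \mathrm{mFNR}(\hat{\boldsymbol\delta})\to\mathrm{mFNR}(\boldsymbol\delta^*).$$

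The oracle's mFNR does not depend on $m$. The two limits are the conclusions of SC's theorems 4 and 5. They also hold if $\hat T_i$ is not truncated at 1 (Remark 2).

### 4.2 The Consistency Condition

SC assume that $\hat p\to p$ in probability, $E\|\hat f-f\|^2\to0$, and $E\|\hat f_0-f_0\|^2\to0$. The next result says when the norm conditions give (C). Different norms may be used for the two densities.

**Proposition 1.** Let $g$ be $f$ or $f_0$, and suppose that $E\|\hat g-g\|^2\to0$.

(a) If $\|\cdot\|$ is the supremum norm, or the empirical norm $\|u\|^2=m^{-1}\sum_iu(Z_i)^2$, then $\hat g(Z_J)-g(Z_J)\to0$ in probability.

(b) If $\|\cdot\|$ is the norm of $L^2(dz)$ or $L^2(f\,dz)$, then the same conclusion holds if and only if
$$\hat g(Z_J)-\hat g^{(J)}(Z_J)\to0\quad\text{in probability}. \tag{5}$$
Here $\hat g^{(i)}$ is $\hat g$ recomputed with $Z_i$ replaced by an independent copy.

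The difference in (5) is zero for an estimate computed from an independent sample. For a kernel estimate with bounded kernel $K$ and nonrandom bandwidth $h$, its absolute value is at most $2\sup|K|/(mh)$, so (5) holds when $mh\to\infty$. A normal null density with consistently estimated mean and variance converges uniformly in probability, and so satisfies its part of (C) directly.

SC's lemma A.2 passes from the norm to the error at $Z_i$, although the estimate depends on $Z_i$. For the $L^2$ norm this step is not valid in general, and the gap cannot be closed without a further assumption.

**Example 1.** Let $\phi$ be the standard normal density, $f_0=\phi$, $f_1=\phi(\cdot-1)$, and $0<\alpha<1-p<1$. This model satisfies (A) and all of SC's assumptions on the distributions. Take $\hat p=p$, $\hat f_0=f_0$, and
$$\hat f(z)=(1-m^{-3})f(z)+m\sum_{j=1}^m\phi\{m^5(z-Z_j)\}.$$
This is a smooth positive density, and the triangle inequality in $L^2(dz)$ gives
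$$\|\hat f-f\|_2\le m^{-3}\|f\|_2+m^{-1/2}\|\phi\|_2\to0 .$$
But $\hat f(Z_i)\ge m\phi(0)$, so $\hat T_i\le1/m$ for every $i$. For $m\ge1/\alpha$ all hypotheses are rejected, and the mFDR equals $1-p>\alpha$.

### 4.3 Connection to Earlier Work on the Adaptive Procedure

Choosing the longest list whose average posterior null probability is at most $\alpha$ goes back at least to Newton, Noueiry, Sarkar, and Ahlquist (2004). Basu et al. (2018) described the choice as a knapsack problem, and Marandon et al. (2022) also noted the maximality. The bound on the excess in Step 2 of our proof is the usual way to check validity of a plug-in rule (see, e.g., Abraham et al. 2022). Comparison with a strictly feasible competitor is a standard device for estimated constraints (see, e.g., Rigollet and Tong 2011).

What we add is to use (4), on a set defined by the *true* Lfdr values, in place of the analysis of the threshold. We have not seen the theorem proved in this way.

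## 5. DISCUSSION

The proof is short because the estimates enter it only linearly. No indicator of the form $I(\hat T_i<t)$ appears, so the dependence among the $\hat T_i$ needs no separate treatment. Since no curve is inverted, $G$ need not be strictly increasing. The only limit theorem applied to a sum is the weak law of large numbers, at a fixed cutoff and for the true Lfdr values.

The results concern a fixed model and the marginal error rates. Under a constraint on the expected false discovery proportion the optimal rule can be different, even in the limit (Heller and Rosset 2021; Nie and Wu 2023). Like SC's theorem, ours takes consistency of the estimates as a hypothesis. We have not verified (C) for any particular data-driven choice of bandwidth.

## APPENDIX: PROOFS

### Proof of Lemma 1

The function $H$ is continuous, and $H(\alpha)<0<c=H(1)$. Hence $\alpha<\lambda<1$ and $H(\lambda)=0$. Also, $r^*\ge G(\alpha)>0$, and $r^*<1$ because $H(\lambda)\ne H(1)$.

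Suppose that $0<G(t)<r^*$. If $t\le\alpha$, then $H(t)<0$ because $T_1-\alpha<0$ on $\{T_1<t\}$. If $t>\alpha$, then
$$H(t)=H(t)-H(\lambda)\le-(t-\alpha)\{r^*-G(t)\}<0.$$

Finally, $(\lambda-T_i)\delta_i\le(\lambda-T_i)\delta_i^*$ for every $i$. Averaging and taking expectations gives $(\lambda-\alpha)r(\boldsymbol\delta)-e(\boldsymbol\delta)\le(\lambda-\alpha)r^*-H(\lambda)$, which is (2). ∎

### Proof of Theorem 1

The oracle has excess $H(\lambda)=0$, so its mFDR is $\alpha$. Note that $c=H(1)-H(\lambda)\ge(\lambda-\alpha)(1-r^*)$. If a rule has $e\le0$, then (2) gives $r\le r^*$ and
$$c-e\le c+(\lambda-\alpha)(r^*-r)\le c\,\frac{1-r}{1-r^*}.$$
By (1), its mFNR is at least $1-\alpha-c/(1-r^*)=\mathrm{mFNR}(\boldsymbol\delta^*)$. ∎

### Proof of Theorem 2

Put $\Delta_m=m^{-1}\sum_i|\hat T_i-T_i|$.

*Step 1: $E\Delta_m\to0$.* The law of $Z_J$ does not depend on $m$, and $f(Z_J)>0$ almost surely. Dividing numerator and denominator by $f(Z_J)$ and using (C) gives
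$$\frac{(1-\hat p)\hat f_0(Z_J)}{\hat f(Z_J)}=\frac{T_J+o_P(1)}{1+o_P(1)}=T_J+o_P(1).$$
Truncation at 1 does not increase the error, so $E\Delta_m=E|\hat T_J-T_J|\to0$ by bounded convergence.

*Step 2: $e(\hat{\boldsymbol\delta})\le E\Delta_m$.* By (3), $\sum_i(T_i-\alpha)\hat\delta_i\le\sum_i(T_i-\hat T_i)\hat\delta_i\le m\Delta_m$.

*Step 3: $\liminf r(\hat{\boldsymbol\delta})\ge r^*$.* Fix $t$ with $0<G(t)<r^*$, and let $B=\{i:T_i<t\}$. By the weak law of large numbers, Step 1, and Lemma 1,
$$\frac1m\sum_{i\in B}(\hat T_i-\alpha)\ \le\ \frac1m\sum_{i}(T_i-\alpha)I(T_i<t)+\Delta_m\ \xrightarrow{\ p\ }\ H(t)<0. \tag{A.1}$$
So (4) gives $\Pr(k<|B|)\to0$, and
$$r(\hat{\boldsymbol\delta})=E(k)/m\ \ge\ E|B|/m-\Pr(k<|B|)\ \to\ G(t).$$
Because $G$ is continuous, $G(t)$ can be taken arbitrarily close to $r^*$.

*Step 4: Conclusion.* By (2) and Step 2,
$$(\lambda-\alpha)\{r(\hat{\boldsymbol\delta})-r^*\}\ \le\ e(\hat{\boldsymbol\delta})\ \le\ E\Delta_m .$$
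The right side tends to 0 by Step 1, and the left side has nonnegative lower limit by Step 3. Hence $(r,e)\to(r^*,0)$, which are the values for the oracle. Since $0<r^*<1$, both claims follow from (1). ∎

*Remark 2 (No truncation).* SC truncate $\hat T_i$ in defining their procedure but not in stating their theorem. For the untruncated version, put $\Delta_m=m^{-1}\sum_i\min(|\hat T_i-T_i|,1)$. Steps 1 and 2 still hold, because $T_i-\hat T_i\le1$. In Step 3, delete from $B$ the indices with $|\hat T_i-T_i|>1$. There are at most $m\Delta_m$ of them, so $E|B|/m\to G(t)$. Each contributes $(T_i-\alpha+1)/m>0$ to the upper bound in (A.1), which therefore remains valid. The rest is unchanged.

*Remark 3 (The remaining levels).* Assume (C) and that $G$ is continuous. Steps 1 and 2 hold for every $\alpha$.

If $\alpha\ge1-p$, then $H\le0$ throughout, so $r^*=1$ and the oracle's mFNR is undefined. Validity still holds. Here $G(\alpha)>0$ and $H(\alpha)<0$, so the argument of Step 3 with $t=\alpha$ gives $\liminf r(\hat{\boldsymbol\delta})\ge G(\alpha)$. Then Step 2 and (1) give $\limsup\mathrm{mFDR}(\hat{\boldsymbol\delta})\le\alpha$.

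If $G(\alpha)=0$, then every rule with $r>0$ has $\mathrm{mFDR}>\alpha$. So $r^*=0$, the oracle's mFDR is undefined, and its mFNR is $p$. Attainment still holds. For each $\eta>0$ we have $e(\hat{\boldsymbol\delta})\ge\eta\{r(\hat{\boldsymbol\delta})-G(\alpha+\eta)\}$. Letting $m\to\infty$ and then $\eta\to0$ gives $r\to0$ by Step 2. Hence $e\to0$, and $\mathrm{mFNR}(\hat{\boldsymbol\delta})\to p$ by (1).

### Proof of Proposition 1

In case (a), $E\{\hat g(Z_J)-g(Z_J)\}^2\le E\|\hat g-g\|^2\to0$.

In case (b), the pair $(\hat g^{(J)},Z_J)$ has the same law as $(\hat g,Z')$, where $Z'\sim f$ is independent of $\hat g$. For $\eta,M>0$, Markov's inequality gives
$$\Pr\{|\hat g(Z')-g(Z')|>\eta\}\le\Pr\{f(Z')>M\}+\eta^{-2}E\int_{\{f\le M\}}(\hat g-g)^2f\,dz .$$
For either norm, the last term tends to 0 as $m\to\infty$. Letting $M\to\infty$ shows that $\hat g^{(J)}(Z_J)-g(Z_J)\to0$ in probability. Hence $\hat g(Z_J)-g(Z_J)\to0$ in probability if and only if (5) holds. ∎
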